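# Polylogarithmically Many Stability Ratios Suffice: Oracle-Free Noise-Adaptive SGD for Smooth Convex Losses with Light-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stab-SGD adapts to an unknown noise level by asking an oracle, at every step, for the stability ratio of the gradient. On smooth convex losses its rate is $T^{-1/3}$. We remove the oracle and improve the rate. We measure the ratio on whole blocks of training gradients, and use it only to decide whether the learning rate goes up or down. Reaching accuracy $\varepsilon$ takes polylogarithmically many such decisions, and all but polylogarithmically many gradients are used for plain SGD steps.

With high probability and up to logarithmic factors, every iterate attains the noise term $\sigma D_0/\sqrt T$ on convex losses and $\sigma^2/(\mu T)$ on strongly convex losses, together with the noiseless rates of gradient descent. More generally, on each smooth convex loss the noise term matches a local minimax lower bound up to logarithms.

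The noise must be sub-Gaussian with an affine variance proxy and have bounded kurtosis, but its level may jump arbitrarily. The algorithm needs only the smoothness constant, a kurtosis bound, and a bound on the logarithms of the horizon and of the inverse failure probability.

---

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be a convex $\beta$-smooth loss with a minimizer $\theta^\star$, accessed through unbiased gradient estimates. Write $\Delta(\theta)=\mathcal L(\theta)-\mathcal L(\theta^\star)$, $\Delta_0=\Delta(\theta_0)$ and $D_0=\|\theta_0-\theta^\star\|$. The best learning rate for stochastic gradient descent (SGD) depends on the noise level $\sigma$, on $D_0$, on the growth of the loss and on the stopping time. These are seldom known in advance.

Robin, Bakong and Scaman [2025] proposed to read the learning rate off the gradient itself. Their Stab-SGD takes the step-size $\mathrm{Stab}(G)/\beta$, where $\mathrm{Stab}(G)=\|\mathbb E G\|^2/\mathbb E\|G\|^2$ is the *stability ratio*. It has last-iterate guarantees at all noise levels, but leaves two questions open.

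The first concerns cost. The guarantees need the exact ratio at every step, while the implemented algorithm estimates it at logarithmically many steps, from extra gradients. Its authors conjecture that such rare estimation is widely usable, and ask what continuity of the noise would make it safe.

The second concerns speed. They ask whether the convex rate $T^{-1/3}$ can be improved without giving up the faster rates of the noiseless and strongly convex cases. We address both questions with one algorithm.

**Related works.** Learning rates proportional to a signal-to-noise ratio appear in Schaul et al. [2013]. For prescribed schedules, Bach and Moulines [2011] obtain the last-iterate rate $T^{-1/3}$. Liu and Zhou [2023] obtain $\log(T)/\sqrt T$, but their schedule must be changed to benefit from strong convexity or from the absence of noise.

Changing the learning rate after a test on the trajectory goes back to Kesten [1958] and Pflug [1983]. The closest test to ours is that of Pesme et al. [2020]. They prove fast rates with an oracle that detects saturation, show that Pflug's test can fail, and propose a displacement-based test which they support by computations on quadratics and by experiments. Comparing a displacement with that of a random walk is also the principle of cumulative step-size adaptation in evolution strategies [Hansen and Ostermeier, 2001].

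Carmon and Hinder [2022] and Ivgi et al. [2023] use travelled distances to adapt SGD to $D_0$, with guarantees for averaged iterates. Attia and Koren [2024] and Khaled and Jin [2024] study when tuning can be avoided, and the latter obtain positive results by restricting the shape of the noise. Adaptive guarantees are also available for methods other than single-sample SGD: restarts with a known budget [Juditsky and Nesterov, 2014], online-to-batch conversions [Cutkosky, 2019], and adaptive batch sizes [Ji and Lan, 2026; Jastrzębski, 2026]. We know of no earlier step-size rule for SGD whose every iterate adapts, at near-optimal noise rates, to the noise, the distance and the growth of the loss at once.

**Contributions.** In Sec. 1 we show that rare estimation of the pointwise ratio can fail even when the noise is smooth, and that $T^{-1/3}$ is the true worst-case rate of the oracle version. In Sec. 2 we define an algorithm that tests the ratio of a block instead. In Sec. 3 we prove its rates and a lower bound for each individual loss.

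The guarantees need no continuity of the noise. They differ in scope from those of Robin et al.: they cover convex losses only, assume light tails and bounded kurtosis, hold with high probability, and contain logarithmic factors.

## 1 Stability Ratio: from single points to blocks of steps

### 1.1 Two limits of the pointwise ratio

A ratio measured at one point can misrepresent the points that follow. The example below uses the doubling schedule from the convex experiments of Robin et al.

**Proposition 1** (A frozen ratio can saturate)**.** *Let $\mathcal L(\theta)=\theta^2/2$ on $\mathbb R$, $\theta_0=1$, and $G_{t+1}=\theta_t\pm\cos^2(\pi\theta_t/2)$ with independent fair signs. Run Stab-SGD with $\beta=1$, refreshing the ratio only at steps $0,2,4,8,\dots$ Then $\mathcal L(\theta_t)=1/2$ for every even $t$.*

Refreshing at every step restores convergence, but the steps are then too short on flat slopes.

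**Proposition 2** (The oracle rate is tight)**.** *For $\beta,\sigma,D_0>0$ and $T\ge\sigma^2/(4\beta^2D_0^2)$, there is a convex $\beta$-smooth loss on $\mathbb R$ on which Stab-SGD, with exact ratios and noise of variance $\sigma^2$, satisfies*
$$\mathbb E\,\Delta(\theta_T)\ge\frac14\left(\frac{\beta\sigma^2D_0^4}{4T}\right)^{1/3}.$$

### 1.2 The ratio of a block

Consider $n$ SGD steps with constant step-size $\eta$, whose gradients $G_1,\dots,G_n$ have norm at most $\Gamma$. We call
$$\widehat S=\frac{\left\|\frac1n\sum_iG_i\right\|^2}{\Gamma^2}\in[0,1]$$
the *block stability ratio*. It needs no extra gradient, since $-\eta\sum_iG_i$ is the displacement of the block. Pure noise gives $\widehat S\lesssim1/n$.

On a convex loss, both outcomes of the comparison with $1/n$ are informative. Up to logarithms, the loss fluctuates by $\eta\Gamma^2$ during the block.

- If $\widehat S\gg1/n$, the loss has dropped by much more than $\eta\Gamma^2$. This drop pays for the fluctuations of a larger step-size.
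- If $\widehat S\lesssim1/n$, the excess loss is at most of order $\eta\Gamma^2+\Gamma\|\theta-\theta^\star\|/\sqrt n$. The second term is the statistical error of $n$ samples, and the first is reduced by a smaller step-size.

Lemma A.4 makes both statements precise.

## 2 Block Stab-SGD: Stochastic Gradient Descent with stability-tested step-sizes

Time $t$ counts every gradient drawn, whether or not it is used for a step. The starting point $\theta_0$ is fixed. The iterates and gradients are adapted to a filtration $(\mathcal F_t)$, and $\mathbb E[G_{t+1}\mid\mathcal F_t]=\nabla\mathcal L(\theta_t)$.

### 2.1 A noise-adaptive algorithm without oracle

The inputs are $\beta$, a kurtosis bound $\kappa\ge1$, and an integer $\ell\ge40$. Set
$$H=2^\ell,\qquad\zeta=\lceil1280\,\kappa\ell\rceil,\qquad J=4000\,\ell,\qquad K=3\cdot10^7\,\ell^2,$$
$$\eta_{\max}=\frac1{\beta\zeta},\qquad\eta_{\min}=H^{-12}\eta_{\max}.$$
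The guarantees cover the first $H$ steps and fail with probability at most $1/H$. The numerical constants are chosen for the proofs and are far too large for practical use.

> **Algorithm 1: Block Stab-SGD**
>
> Set $n\leftarrow\zeta$. For each *epoch* $e=0,1,2,\dots$:
>
> 1. *Pilot.* Draw $\zeta$ gradients without moving. Let $P_e$ be their largest norm.
> 2. If $e\ge1$ and $P_e>\frac12\min_{e'<e}P_{e'}$, set $n\leftarrow2n$.
> 3. Set $(\eta,\Gamma)\leftarrow(\eta_{\min},P_e)$.
> 4. Run $J$ *blocks*. A block draws gradients $G$ one at a time and sets $\theta\leftarrow\theta-\eta G$, until one of the following happens.
>    - A gradient has $\|G\|>\Gamma$. It is discarded and the block is *aborted*. Set $(\eta,\Gamma)\leftarrow(\eta/8,\,2\Gamma)$.
>    - $n$ steps are completed and $\|\sum G\|^2>K^2\zeta n\Gamma^2$. The block is *stable*. Set $(\eta,\Gamma)\leftarrow(64\eta,\,\Gamma/2)$.
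>    - $n$ steps are completed and this inequality fails. The block is *unstable*. Set $(\eta,\Gamma)\leftarrow(\eta/2,\,\Gamma/2)$.
>
>    After each block, clip $\eta$ to $[\eta_{\min},\eta_{\max}]$.

**Intuition.** A block is stable when $\widehat S>K^2\zeta/n$. Each epoch starts with a tiny learning rate, and the tests produce its warm-up and decay.

The cap $\Gamma$ takes the place of a continuity assumption: a jump in the noise aborts the block before it can do harm. Step 2 lengthens the blocks unless the gradients themselves are shrinking. This keeps blocks short during phases of linear convergence.

Table 1: Leading noise terms for the last iterate. The second row omits logarithms and the kurtosis. The noiseless terms agree up to such factors (in the exponent, for the linear rate).

| | Ratios used | Convex | $\mu$-strongly convex |
|---|---|---|---|
| Stab-SGD (in expectation, finite variance) | $T$, from an oracle | $(\beta\sigma^2D_0^4/T)^{1/3}$ | $\beta\sigma^2/(\mu^2T)$ |
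| Algorithm 1 (high probability, Assumption 1) | polylogarithmic in $H$ and $\Delta_0/\varepsilon$, from training gradients | $\sigma D_0/\sqrt T$ | $\sigma^2/(\mu T)$ |

## 3 Convergence analysis

The proof fixes one event of high probability and is deterministic from there on. The excess loss plus a multiple of $\eta\Gamma^2$ is a potential that decreases in every block, whatever the block length, up to a negligible term due to $\eta_{\min}$. This controls all iterates.

Once blocks are long enough, an unstable block either reduces the potential by a constant factor or retires a value of the cap for the rest of the epoch. Hence unstable blocks cannot hold the learning rate down for long, and a single epoch makes large progress.

### 3.1 Convergence statements without stability oracles

**Assumption 1** (Convex smooth loss, light-tailed affine noise)**.** There are constants $\alpha,\sigma\ge0$, unknown to the algorithm, such that:

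- $\mathcal L$ is convex and $\beta$-smooth, with a minimizer $\theta^\star$;
- for all $t$, $\ \mathbb E\left[\exp\left(\dfrac{\|G_{t+1}-\nabla\mathcal L(\theta_t)\|^2}{\alpha\|\nabla\mathcal L(\theta_t)\|^2+\sigma^2}\right)\,\middle|\,\mathcal F_t\right]\le\exp(1)$, where a zero denominator means that there is no noise;
- for all $t$, $\ \mathbb E[\|G_{t+1}\|^4\mid\mathcal F_t]\le\kappa\,\mathbb E[\|G_{t+1}\|^2\mid\mathcal F_t]^2$.

The second condition is the sub-Gaussian form of the affine variance bound of Robin et al. The third bounds the kurtosis that appears in the analysis of their estimator, and every Gaussian gradient satisfies it with $\kappa=3$. The law of the noise may depend on the whole past, and its variance has no lower bound. The example of Proposition 1 satisfies Assumption 1 with $(\alpha,\sigma,\kappa)=(0,1,2)$.

The geometry of the loss enters through the radii of its sublevel sets:
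$$R(v)=\max\{\|\theta-\theta^\star\|:\ \Delta(\theta)\le v,\ \|\theta-\theta^\star\|\le2D_0\},\qquad\rho_\varepsilon=\sup_{v\ge\varepsilon}\frac{R(v)^2}{v}.$$
Write $A=(1+\alpha)\beta$ and $\log_+=\max(\log,0)$. The letter $C$ denotes universal constants.

**Theorem 1** (Last-iterate rate on every convex loss)**.** *Let Assumption 1 hold with $1+\alpha\le H$. With probability at least $1-1/H$, Algorithm 1 satisfies both of the following.*

*(i) For all $t\le H$, $\ \Delta(\theta_t)\le2\max\left(\Delta_0,\frac{\sigma^2}{\beta H}\right)$.*

*(ii) For every $\varepsilon>0$ such that $\frac{\sigma^2}{\beta H}\le\varepsilon\le\beta D_0^2$ and*
$$T_\varepsilon:=C\kappa\ell^8\left[\frac{\sigma^2R(\varepsilon)^2}{\varepsilon^2}+A\rho_\varepsilon\left(1+\log_+\frac{\Delta_0}\varepsilon\right)\right]\le H,$$
*there is a time $\tau\le T_\varepsilon$ with $\Delta(\theta_t)\le2\varepsilon$ for all $t\in[\tau,H]$. Before $\tau$, the algorithm runs at most $C\ell\,(\ell+\log_+\frac{\Delta_0}\varepsilon)$ blocks, and at most $C\kappa\ell\,(\ell+\log_+\frac{\Delta_0}\varepsilon)$ gradients are not used for a step.*

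Each block uses one learning rate and computes at most one ratio.

**Corollary 1** (Convex and strongly convex rates)**.** *On the event of Theorem 1, for all $1\le t\le H$,*
$$\Delta(\theta_t)\le C\kappa\ell^9\,\frac{AD_0^2}t+C\sqrt\kappa\,\ell^4\,\frac{\sigma D_0}{\sqrt t}+\frac{2\sigma^2}{\beta H}.$$
*If $\mathcal L$ is $\mu$-strongly convex, the same run also satisfies*
$$\Delta(\theta_t)\le6\Delta_0\exp\left(-\frac{\mu t}{C\kappa\ell^8A}\right)+C\kappa\ell^8\,\frac{\sigma^2}{\mu t}.$$

Intermediate geometries follow in the same way. If $\Delta(\theta)\ge\mu\|\theta-\theta^\star\|^p$ within distance $2D_0$ of $\theta^\star$, the noise term in the bracket of $T_\varepsilon$ is at most $\sigma^2\mu^{-2/p}\varepsilon^{2/p-2}$.

When sublevel sets are bounded, the restriction $t\le H$ can be lifted.

**Corollary 2** (Unbounded horizon)**.** *Under the assumptions of Theorem 1, let $\bar\Delta=\max(\Delta_0,\frac{\sigma^2}{\beta H})$. Suppose that $\{\Delta\le\bar\Delta\}$ lies within distance $\bar D$ of $\theta^\star$. For $i=0,1,\dots$, run Algorithm 1 with parameter $2^i\ell$ for $2^{2^i\ell}$ steps, each run starting where the previous one ended. Let $\ell_t=\max(\ell,2\log_2t)$. With probability at least $1-2/H$, for all $t\ge1$,*
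$$\Delta(\theta_t)\le C\left(\kappa\ell_t^{11}\frac{A\bar D^2}t+\sqrt\kappa\,\ell_t^5\frac{\sigma\bar D}{\sqrt t}+\frac{\sigma^2}{\beta t}\right).$$
*If $\mathcal L$ is $\mu$-strongly convex, then on the same event*
$$\Delta(\theta_t)\le C\ell_t\bar\Delta\exp\left(-\frac{\mu t}{C\kappa\ell_t^8A}\right)+C\kappa\ell_t^8\frac{\sigma^2}{\mu t}.$$

### 3.2 Local optimality of the noise term

The quantity $\sigma^2R(\varepsilon)^2/\varepsilon^2$ is necessary around each individual loss. The statement follows the two-point approach to local minimax complexity of Zhu et al. [2016].

**Theorem 2** (Local lower bound)**.** *Let $\mathcal L$ be convex and $\beta$-smooth with minimizer $\theta^\star$. Let $\sigma>0$ and $0<\varepsilon\le\beta D_0^2$. There are two convex $14\beta$-smooth losses, whose gradients are everywhere within $26\,\varepsilon/R(\varepsilon)$ of $\nabla\mathcal L$, and a Gaussian noise satisfying the noise conditions of Assumption 1 with parameters $(0,\sigma,3)$, for which the following holds. Every randomized method that draws at most $2\cdot10^{-5}\,\sigma^2R(\varepsilon)^2/\varepsilon^2$ gradients has, on one of the two losses, excess loss above $2\varepsilon$ with probability at least $3/8$.*

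This applies even to methods that are told $\mathcal L$, $\sigma$, the budget and the two alternatives. We do not claim optimality of the noiseless term, which acceleration can improve.

**Conclusion.** On smooth convex losses with light-tailed noise of bounded kurtosis, rare stability estimates are safe without any continuity of the noise. They should be taken over blocks, and a cap should watch the gradient norms in between. The resulting SGD needs no oracle, and its last iterate has a locally minimax noise term up to logarithms. The non-convex case, heavy tails and the sharp logarithmic factors remain open.

## A Appendix

In Sections A.1 to A.4, the assumptions of Theorem 1 are in force. Write
$$g_t=\nabla\mathcal L(\theta_t),\qquad M_t=\mathbb E[\|G_{t+1}\|^2\mid\mathcal F_t],\qquad B(v)=\sqrt{20\ell\,(Av+\sigma^2)}.$$
Since $\ell\ge40$, each of $K$, $4(J+1)$ and $24000\,\ell^2$ is at most $H$. We use these bounds without further mention.

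### A.1 Concentration

Suppose a block with cap $\Gamma(i)$ draws a gradient at time $i$. Define
$$\tilde G_{i+1}=G_{i+1}\mathbb 1\{\|G_{i+1}\|\le\Gamma(i)\},\qquad b_i=\mathbb E[\tilde G_{i+1}\mid\mathcal F_i],\qquad q_i=\mathbb P(\|G_{i+1}\|>\Gamma(i)\mid\mathcal F_i).$$
For $s\le i$ and $y\in\{\theta_s,\theta^\star\}$, let
$$Q_i=\max_{s\le i'\le i}\|\theta_{i'}-y\|,\qquad X_i=\frac{\langle b_i-\tilde G_{i+1},\,\theta_i-y\rangle}{\Gamma(i)\,Q_i},$$
with $0/0=0$. At pilot times, set $q_i=X_i=0$.

**Lemma A.1** (Good event)**.** *Let $\Lambda=5\ell$. With probability at least $1-1/H$, the following all hold.*

- *(E1) For all $t<H$, $\ \|G_{t+1}\|\le B(\Delta(\theta_t))$.*
- *(E2) Among any $\zeta$ consecutive times $i<H$, one has $\|g_i\|\le\sqrt2\,\|G_{i+1}\|$.*
- *(E3) If $s<t\le H$ and no abort occurs at times $s,\dots,t-1$, then $\sum_{i=s}^{t-1}q_i\le\Lambda$.*
- *(E4) For all $s\le j<t\le H$ and both choices of $y$, $\ \sum_{i=j}^{t-1}X_i\le\sqrt{2\Lambda(t-j)}$.*

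*Proof.* For (E1), Markov's inequality gives $\|G_{t+1}-g_t\|^2\le\Lambda(\alpha\|g_t\|^2+\sigma^2)$, except with probability $\exp(1-\Lambda)$. Together with $\|g_t\|^2\le2\beta\Delta(\theta_t)$, this gives the bound.

For (E2), the Paley–Zygmund inequality gives, when $M_i>0$,
$$\mathbb P\left(\|G_{i+1}\|^2>M_i/2\mid\mathcal F_i\right)\ge\frac1{4\kappa}.\tag{1}$$
Since $M_i\ge\|g_i\|^2$, a given window fails with probability at most $\exp(-\zeta/(4\kappa))\le\exp(-\Lambda)$.

For (E3), the product $\prod_{i=s}^{t-1}\exp(q_i)\mathbb 1\{\text{no abort at }i\}$ has expectation at most $1$, because $(1-q)\exp(q)\le1$. So a given pair $(s,t)$ fails with probability at most $\exp(-\Lambda)$.

For (E4), the $X_i$ are martingale differences lying in predictable intervals of length $2$. By the Azuma–Hoeffding inequality, a given choice of $(s,j,t,y)$ fails with probability at most $\exp(-\Lambda)$.

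As $\exp(-\Lambda)\le H^{-7}$, the total failure probability is at most $(4H+H^2+2H^3)H^{-7}\le1/H$. □

From now on we work on this event, and consider only times up to $H$.

**Lemma A.2** (The cap dominates the gradient)**.** *Every iterate of a block with cap $\Gamma$ has $\|g_t\|\le6\Gamma$. After each pilot, and after the update that ends each block, the new cap $\Gamma^+$ satisfies $\|g_t\|\le5\Gamma^+$.*

*Proof.* After a pilot, the claim follows from (E2). Consider a block that starts with $\|g\|\le5\Gamma$. Each step changes the gradient by at most $\beta\eta\Gamma\le\Gamma/\zeta$. So $\|g_t\|\le6\Gamma$ during the first $\zeta$ steps.

After $\zeta$ or more steps, (E2) applied to the last $\zeta$ of them gives $\|g_t\|\le(\sqrt2+1)\Gamma\le\frac52\Gamma$. A completed block has $n\ge\zeta$ steps, so it ends with $\|g_t\|\le\frac52\Gamma=5\Gamma^+$. An aborted block ends with $\|g_t\|\le6\Gamma=3\Gamma^+$. □

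**Lemma A.3** (Base inequality)**.** *Suppose one block, with parameters $(\eta,\Gamma)$, takes a step at each time $s,\dots,t-1$. Let $y\in\{\theta_s,\theta^\star\}$ and $r_m=\eta\Gamma\sqrt{\zeta m}$. Then*
$$\|\theta_t-y\|^2+2\eta\sum_{i=s}^{t-1}\big(\mathcal L(\theta_i)-\mathcal L(y)\big)\le\|\theta_s-y\|^2+r_{t-s}^2+2r_{t-s}Q_t.\tag{2}$$

*Proof.* Let $m=t-s$. Expand each square $\|\theta_i-\eta G_{i+1}-y\|^2$, and use convexity and $\eta^2\Gamma^2m\le r_m^2$. It remains to show that
$$\sum_{i=s}^{t-1}\langle g_i-G_{i+1},\theta_i-y\rangle\le\Gamma\sqrt{\zeta m}\,Q_t.$$
On these steps, $g_i-G_{i+1}=(g_i-b_i)+(b_i-\tilde G_{i+1})$.

We first bound the bias. If $M_i\le2\Gamma^2$, Cauchy–Schwarz gives $\|g_i-b_i\|\le\sqrt{M_iq_i}\le\Gamma\sqrt{2q_i}$. Otherwise $q_i\ge1/(4\kappa)$ by (1), and $\|g_i-b_i\|\le7\Gamma$ by Lemma A.2. In both cases $\|g_i-b_i\|\le14\Gamma\sqrt{\kappa q_i}$. By Cauchy–Schwarz and (E3),
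$$\sum_i\|g_i-b_i\|\le14\Gamma\sqrt{\kappa\Lambda m}.$$

The remaining part of the sum is $\Gamma\sum_iQ_iX_i$. We sum by parts, as in Ivgi et al. [2023]. With $Q_{s-1}=0$, (E4) gives
$$\sum_{i=s}^{t-1}Q_iX_i=\sum_{j=s}^{t-1}(Q_j-Q_{j-1})\sum_{i=j}^{t-1}X_i\le Q_t\sqrt{2\Lambda m}.$$
Finally, $14\sqrt{\kappa\Lambda}+\sqrt{2\Lambda}\le16\sqrt{\kappa\Lambda}\le\sqrt\zeta$. □

### A.2 One block

Consider a block with parameters $(\eta,\Gamma,n)$, starting at $x$ and ending at $x^+$. Its *radius* and *height* are
$$r=\eta\Gamma\sqrt{\zeta n},\qquad h=7\ell\zeta\,\eta\Gamma^2,\qquad\text{so that}\quad r^2=\frac{\eta nh}{7\ell}.$$
Let $D=\|x-\theta^\star\|$ and $\delta=\|x^+-x\|$. Let $\lambda$ be $\mathcal L(x)$ minus the smallest loss among the iterates of the block. A completed block is stable exactly when $\delta>Kr$.

**Lemma A.4** (Block certificates)**.**

*(a) Any iterates $\theta_i,\theta_t$ of the block with $i\le t$ satisfy $\mathcal L(\theta_t)\le\mathcal L(\theta_i)+h$.*

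*(b) Every iterate of the block is within $D+3r$ of $\theta^\star$.*

*(c) If the block is stable, then $\lambda\ge122h$ and $\Delta(x^+)\le2h+4D\sqrt{\lambda/(\eta n)}$.*

*(d) If the block is unstable, then $\Delta(x^+)\le2h+2KD\Gamma\sqrt{\zeta/n}$.*

*Proof.* (a) We compare nested suffixes, in the spirit of Shamir and Zhang [2013]. Let $F(m)$ be the smallest loss among the iterates of the block with index in $[t-m,t]$. Let $s$ attain $F(2m)$. If $s\ge t-m$, then $F(m)=F(2m)$.

Otherwise, apply (2) with $y=\theta_s$. All terms of its sum are nonnegative. Taking the endpoint at which $Q_t$ is attained gives $Q_t^2\le r_{2m}^2+2r_{2m}Q_t$, so $Q_t\le(1+\sqrt2)r_{2m}$. Taking the endpoint $t$ and keeping only the last $m$ terms then gives
$$2\eta m\,(F(m)-F(2m))\le6r_{2m}^2=12m\zeta\eta^2\Gamma^2.$$
In both cases $F(m)\le F(2m)+6\zeta\eta\Gamma^2$. By convexity and Lemma A.2, we also have $\mathcal L(\theta_t)\le F(1)+6\eta\Gamma^2$. Summing over $m=1,2,\dots,2^{\ell-1}$ gives $\mathcal L(\theta_t)\le F(H)+h$.

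(b) Apply (2) with $y=\theta^\star$ from the start of the block. The largest distance $Q$ to $\theta^\star$ satisfies $Q^2\le D^2+r^2+2rQ$. Hence $Q\le D+3r$.

For a completed block, (2) with $y=\theta^\star$ also gives
$$2\eta\sum_i\Delta(\theta_i)\le D^2-\|x^+-\theta^\star\|^2+r^2+2r(D+3r)\le2D(\delta+r)+7r^2.$$
Combining this with (a) and $7r^2/(2\eta n)\le h$, we get
$$\Delta(x^+)\le2h+\frac{D(\delta+r)}{\eta n}.\tag{3}$$

(c) Apply (2) with $y=x$. The largest distance $Q$ to $x$ satisfies $Q^2\le2\eta n\lambda+r^2+2rQ$. Since $Q\ge\delta>Kr$, we have $r^2+2rQ\le Q^2/2$. Therefore
$$\lambda\ge\frac{\delta^2}{4\eta n}\ge\frac{K^2h}{28\ell}\ge122h.$$
Then insert $\delta+r\le2\delta\le4\sqrt{\eta n\lambda}$ in (3).

(d) Insert $\delta+r\le2Kr$ in (3). □

### A.3 One epoch

Fix $\varepsilon>0$ with $\varepsilon\ge\sigma^2/(\beta H)$. Index the blocks of an epoch by $j=0,\dots,J-1$. Write $x_j,\eta_j,\Gamma_j,h_j,\lambda_j$ for their quantities, and use the index $J$ for the state after the last block. Define
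$$w=\max(\Delta(x_0),\varepsilon),\qquad\omega=H^{-9}w,\qquad W_j=\Delta(x_j)+4h_j+4(J-j)\omega.$$

**Lemma A.5** (Potential decrease)**.** *Within the epoch:*

- *$\Gamma_j^2\le240\,\ell H\beta w$, and $h_j\le\omega$ whenever $\eta_j=\eta_{\min}$;*
- *$W_0\le(1+H^{-8})w$ and $W_{j+1}\le W_j-h_j$;*
- *$W_{j+1}\le W_j-\lambda_j/2$ if block $j$ is stable;*
- *all iterates of block $j$ have excess loss at most $W_j$.*

*Moreover, $\Delta(\theta_t)\le2w$ from the start of this epoch until time $H$.*

*Proof.* The fourth item follows from Lemma A.4(a). We prove the first three by induction on $j$.

Suppose all iterates of the epoch up to $x_j$ have excess loss at most $2w$. By (E1), the pilot value is at most $B(2w)$, and a cap can only be doubled when it is below $B(2w)$. Using $A\le H\beta$ and $\sigma^2\le H\beta w$,
$$\Gamma_j^2\le4B(2w)^2\le240\,\ell H\beta w.$$
If $\eta_j=\eta_{\min}$, it follows that $h_j\le1680\,\ell^2H^{-11}w\le\omega$. In particular $W_0\le w+4(J+1)\omega\le(1+H^{-8})w$.

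Now assume $W_j\le\dots\le W_0\le2w$. Then the previous paragraph applies at index $j+1$.

If block $j$ is aborted or unstable, then $h_{j+1}\le h_j/2+\omega$ and $\Delta(x_{j+1})\le\Delta(x_j)+h_j$. So $W_{j+1}\le W_j-h_j$.

If block $j$ is stable, then $h_{j+1}\le16h_j$ and $\Delta(x_{j+1})\le\Delta(x_j)-\lambda_j+h_j$. By Lemma A.4(c),
$$W_{j+1}\le W_j-\lambda_j+61h_j\le W_j-\lambda_j/2\le W_j-h_j.$$

Finally, $w$ grows by a factor at most $1+H^{-8}$ per epoch, and at most $H$ epochs start by time $H$. This gives the last claim. □

Assume from now on that $\varepsilon\le\beta D_0^2$ as well, and set
$$N_\varepsilon=A\rho_\varepsilon+\frac{\sigma^2R(\varepsilon)^2}{\varepsilon^2},\qquad n_\varepsilon=1280\,K^2\zeta\ell\,N_\varepsilon.$$
We also assume $2n_\varepsilon\le H$, which follows from $T_\varepsilon\le H$ when $C$ is large enough. In particular $\beta\rho_\varepsilon\le A\rho_\varepsilon\le H$.

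Smoothness gives $R(\varepsilon)^2\ge2\varepsilon/\beta$. Contracting a sublevel set toward $\theta^\star$ shows, by convexity, that $R(v)/v$ is nonincreasing. Hence
$$\frac{B(v)^2R(v)^2}{v^2}\le20\,\ell N_\varepsilon\qquad\text{for all }v\ge\varepsilon.\tag{4}$$

**Lemma A.6** (Progress of an epoch)**.** *Suppose an epoch ends by time $H$, has block length $n\ge n_\varepsilon$, and stays within $2D_0$ of $\theta^\star$. Then $\Delta(x_J)\le\max(\varepsilon,H^{-4}w)$.*

*Proof.* Suppose not. Then $W_j>\max(\varepsilon,H^{-4}w)$ for all $j\le J$, and so $4J\omega\le W_j/8$. Also $\|x_j-\theta^\star\|\le R(W_j)$ and $R(W_j)^2\le\rho_\varepsilon W_j$. We show that the epoch has fewer than $J$ blocks, a contradiction.

*Step 1: the cap takes few values.* If $\Delta(x_j)\ge W_j/2$, convexity and Lemma A.2 give $5\Gamma_j\ge W_j/(2R(W_j))$. Hence $\Gamma_j^2\ge W_j/(100\rho_\varepsilon)$. Otherwise $h_j\ge3W_j/32$, while $h_j\le7\ell\Gamma_j^2/\beta$. In both cases,
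$$\Gamma_j^2\ge\frac{\beta W_j}{100H}\ge\frac{\beta w}{100H^5}.$$
With the upper bound of Lemma A.5, any two of $\Gamma_0,\dots,\Gamma_J$ are within a factor $H^4=2^{4\ell}$. Caps change by factors of $2$, so they take at most $4\ell+1$ values.

*Step 2: few blocks are productive.* Call block $j$ *productive* if $W_{j+1}\le(1-2^{-8})W_j$. There are at most $256\ln(2H^4)\le800\ell$ such blocks.

For any other block, Lemma A.5 gives $h_j<2^{-8}W_j$, and also $\lambda_j<2^{-7}W_j$ if the block is stable. Since $h_{j+1}\le16h_j+\omega$, such a block satisfies
$$\Delta(x_{j+1})-2h_j\ge W_{j+1}-66h_j-4J\omega>\left(1-\frac{67}{256}-\frac18\right)W_j>\frac{W_j}2.\tag{5}$$

*Step 3: few blocks are unstable.* Let block $j$ be unstable and not productive. By (5), Lemma A.4(d) and (4),
$$\Gamma_j^2>\frac{nW_j^2}{16K^2\zeta R(W_j)^2}\ge4B(W_j)^2.$$
The next cap is $\Gamma_j/2>B(W_j)$. To return to the value $\Gamma_j$, a later block would have to abort with cap $\Gamma_j/2$. This is impossible by (E1), since all later iterates of the epoch have excess loss at most $W_j$. So these blocks have distinct caps, and by Step 1 there are at most $5\ell$ of them.

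*Step 4: stable blocks near $\eta_{\max}$ are productive.* Suppose block $j$ is stable, is not productive, and has $\eta_j>\eta_{\max}/64$. By (5) and Lemma A.4(c),
$$\lambda_j>\frac{\eta_jnW_j^2}{64R(W_j)^2}\ge\frac{nW_j}{4096\,\zeta\beta\rho_\varepsilon}\ge W_j.$$
This contradicts Step 2.

*Step 5: counting.* Let $a$ be the number of aborted blocks. Let $s$ be the number of stable blocks with $\eta_j\le\eta_{\max}/64$, and let $u$ be the number of remaining blocks. Steps 2 to 4 give $u\le805\ell$.

An abort doubles the cap and a completed block halves it. So Step 1 gives $a\le s+u+4\ell$.

On the three kinds of blocks, $\log_2\eta$ changes by at least $-3$, exactly $+6$, and at least $-1$, respectively. Its range has length $12\ell$, so $6s-3a-u\le12\ell$.

Combining these bounds gives $3s\le4u+24\ell$, hence $s\le1082\ell$. Therefore
$$J=a+s+u\le2(s+u)+4\ell\le3778\,\ell<J.\qquad\square$$

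### A.4 Rates

Let $U_e$ be the excess loss at the start of epoch $e$. Call epoch $e$ *active* (for $\varepsilon$) if its pilot ends by time $H$ and $U_0,\dots,U_e>\varepsilon$. Call it *confined* if all iterates up to its start are within $2D_0$ of $\theta^\star$. By Lemma A.5, active epochs $e'\le e$ satisfy $U_e\le2U_{e'}$.

**Lemma A.7** (Length and number of epochs)**.** *If epoch $e$ is active and confined, its block length is at most $2n_\varepsilon$. Moreover, for all $e'\le e$,*
$$e-e'\le3\ell+\max\left(0,\log_2\frac{U_{e'}}{U_e}\right).\tag{6}$$

*Proof.* The pilot of any active and confined epoch satisfies
$$\frac{U_e}{2\rho_\varepsilon}\le P_e^2\le\frac{40\,\ell H^2U_e}{\rho_\varepsilon}.\tag{7}$$
The lower bound follows from (E2), since the gradient has norm at least $U_e/R(U_e)$. The upper bound follows from (E1), since $A\le H/\rho_\varepsilon$ and $\sigma^2\le H\beta\varepsilon\le H^2U_e/\rho_\varepsilon$.

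Suppose $e\ge1$ and epoch $e-1$ has block length at least $n_\varepsilon$. Since $U_e>\varepsilon$, Lemma A.6 gives $U_e\le H^{-4}U_{e-1}\le2H^{-4}U_{e'}$ for all $e'<e$. By (7),
$$P_e^2\le160\,\ell H^{-2}P_{e'}^2\le P_{e'}^2/4.$$
So epoch $e$ does not double the block length. The initial length is $\zeta\le n_\varepsilon$, and the first claim follows by induction.

Since $2n_\varepsilon\le H$, at most $\ell$ epochs up to $e$ double the length. Suppose $k\ge1$ epochs in $(e',e]$ do not double it, and let $e''$ be the last of them. Then $P_{e''}\le2^{-k}P_{e'}$. By (7) and $U_{e''}\ge U_e/2$,
$$4^k\le160\,\ell H^2\,\frac{U_{e'}}{U_e}\le H^4\,\frac{U_{e'}}{U_e}.$$
Adding the two counts gives (6). □

**Lemma A.8** (Confinement)**.** *All iterates of active epochs are within $2D_0$ of $\theta^\star$. In particular, every active epoch is confined.*

*Proof.* We use induction over blocks. Suppose the claim holds up to the start of a block of an active epoch. By Lemma A.4(b), it suffices to show that the radii of all blocks so far, including this one, sum to at most $D_0/3$.

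Lemma A.7 applies to the epochs of these blocks. So $n\le H$, and $r^2\le Hh/\beta$ for each block. Each of these epochs also has $w=U_e\le2\Delta_0\le\beta D_0^2$.

*Epochs with $U_e\le H^{-5}\beta D_0^2$.* By Lemma A.5, $h\le w$, so $r\le H^{-2}D_0$. There are at most $H+1$ blocks, so these radii sum to at most $D_0/6$.

*Other epochs.* By (6) with $e'=0$, their indices are at most $8\ell$. They contain at most $9\ell J$ blocks. We claim that each has $r\le128D_0/K$. Three cases cover all blocks.

- If $\eta=\eta_{\min}$, which includes the first block of each epoch, then $h\le H^{-9}\beta D_0^2$. So $r\le H^{-4}D_0$.
- If the previous block was stable, its radius $r'$ satisfied $Kr'<\delta\le4D_0$. Then $r\le32r'\le128D_0/K$.
- Otherwise, $r$ is at most the radius of the previous block.

These radii sum to at most $1152\,\ell JD_0/K\le D_0/6$. □

**Proof of Theorem 1.** Part (i) is the last claim of Lemma A.5 for epoch $0$, with $\varepsilon=\sigma^2/(\beta H)$. If $\sigma=0$, let $\varepsilon\to0$.

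For (ii), inequality (6) shows that there are at most $C(\ell+\log_+\frac{\Delta_0}\varepsilon)$ active epochs. Each has $J$ blocks and leaves at most $\zeta+J$ gradients unused. Each lasts at most
$$\zeta+2Jn_\varepsilon\le C\kappa\ell^7N_\varepsilon$$
steps.

To bound their total duration, let $\varepsilon'=\max(\varepsilon,\sigma^2/A)$, which is at most $H\varepsilon$. If $\varepsilon'\ge\Delta_0$, no epoch is active for $\varepsilon'$. Otherwise the lemmas above apply to $\varepsilon'$, since $\varepsilon'\le\beta D_0^2$ and $N_{\varepsilon'}\le N_\varepsilon$. Moreover
$$N_{\varepsilon'}\le\rho_{\varepsilon'}\left(A+\frac{\sigma^2}{\varepsilon'}\right)\le2A\rho_\varepsilon.$$
So the epochs that are active for $\varepsilon'$ last at most $C\kappa\ell^7A\rho_\varepsilon\,(\ell+\log_+\frac{\Delta_0}\varepsilon)$ steps in total.

Among the remaining epochs that are active for $\varepsilon$, the first starts with excess loss at most $\varepsilon'\le H\varepsilon$. By (6), there are at most $4\ell+1$ of them. They last at most $C\kappa\ell^8N_\varepsilon$ steps in total.

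With a large enough constant in $T_\varepsilon$, the first epoch that is not active therefore starts at a time $\tau\le T_\varepsilon-\zeta$. Its pilot ends by time $H$, so it must start with excess loss at most $\varepsilon$. Lemma A.5 then gives $\Delta(\theta_t)\le2\varepsilon$ for all $t\in[\tau,H]$. □

**Proof of Corollary 1.** Let $C'$ be a large universal constant. For the first bound, take
$$\varepsilon=\max\left(C'\kappa\ell^9\frac{AD_0^2}t,\ C'\sqrt\kappa\,\ell^4\frac{\sigma D_0}{\sqrt t},\ \frac{\sigma^2}{\beta H}\right).$$
For the second, take
$$\varepsilon=\max\left(\Delta_0\exp\left(1-\frac{\mu t}{C'\kappa\ell^8A}\right),\ C'\kappa\ell^8\frac{\sigma^2}{\mu t}\right).$$
In both cases $\varepsilon\ge\sigma^2/(\beta H)$. If $\varepsilon\ge\Delta_0$, Theorem 1(i) gives $\Delta(\theta_t)\le2\varepsilon$. Otherwise $0<\varepsilon\le\beta D_0^2$, and by Theorem 1(ii) it suffices to check that $T_\varepsilon\le t$.

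In the first case, this follows from $R(\varepsilon)\le2D_0$, $\rho_\varepsilon\le4D_0^2/\varepsilon$ and $\Delta_0/\varepsilon\le H$. In the second, it follows from $R(v)^2\le2v/\mu$. □

**Proof of Corollary 2.** Let $H_i=2^{2^i\ell}$. Apply Theorem 1 to each run, conditionally on the past. The failure probabilities sum to at most $2/H$.

By Theorem 1(i), run $i$ starts with excess loss at most $2^i\bar\Delta$. By convexity, it starts within $2^i\bar D$ of $\theta^\star$. If time $t$ falls in run $i$, then $2^i\ell\le\ell_t$.

If run $i$ has lasted at least $t/3$ steps, apply Corollary 1 to it. Otherwise $H_{i-1}\ge t/3$, because the earlier runs last at most $2H_{i-1}$ steps in total. In that case, apply Corollary 1 at the end of run $i-1$, and Theorem 1(i) to run $i$. □

### A.5 Lower bounds

**Proof of Proposition 1.** At $\theta=\pm1$ the gradient is noiseless, so its ratio is $1$. The Jackknife estimator of Robin et al. [2025, Definition 3] also returns $1$ there. A unit step from $\pm1$ leads to $0$, and a unit step from $0$ leads to $\pm1$. All refreshes occur at even steps. By induction, they all occur at $\pm1$, and the step-size stays equal to $1$. □

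**Proof of Proposition 2.** Let $a=(\beta\sigma^2D_0/(4T))^{1/3}$, which is at most $\beta D_0$. Take the Huber loss whose derivative is $\beta\theta$ clipped to $[-a,a]$, and start at $\theta_0=D_0$. Then $\Delta_0\ge aD_0/2$.

Every step-size is at most $a^2/(\beta\sigma^2)$. By convexity, each step lowers the expected loss by at most $a^4/(\beta\sigma^2)$. Hence
$$\mathbb E\,\Delta(\theta_T)\ge\frac{aD_0}2-\frac{Ta^4}{\beta\sigma^2}=\frac{aD_0}4.\qquad\square$$

**Proof of Theorem 2.** Let $R=R(\varepsilon)$, attained at a point $z$. Set $u=(z-\theta^\star)/R$ and $b=26\varepsilon/R$. For $y\in\{\theta^\star,z\}$, define
$$\mathcal L_y(\theta)=\mathcal L(\theta)+b\left(\sqrt{R^2+\langle u,\theta-y\rangle^2}-R\right).$$
The added term is convex and $(b/R)$-smooth, and $b/R\le13\beta$ because $R^2\ge2\varepsilon/\beta$. Its gradient is parallel to $u$ and has norm at most $b$. Also $\inf\mathcal L_y\le\mathcal L_y(y)\le\mathcal L(\theta^\star)+\varepsilon$.

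If $|\langle u,\theta-y\rangle|\ge R/2$, the excess loss of $\theta$ for $\mathcal L_y$ is therefore at least
$$\left(\frac{\sqrt5}2-1\right)bR-\varepsilon>2\varepsilon.$$
Let $E$ be the event that the output $\theta$ has $\langle u,\theta-\theta^\star\rangle\ge R/2$. The method fails on $\mathcal L_{\theta^\star}$ when $E$ holds, and on $\mathcal L_z$ when it does not.

Take the noise $\frac\sigma2Zu$, with independent standard normal variables $Z$. It satisfies the noise conditions, since $\mathbb E\exp(Z^2/4)=\sqrt2$ and Gaussian gradients have kurtosis at most $3$.

By the chain rule, the Kullback–Leibler divergence between the two laws of a run with $T$ gradients is at most $8Tb^2/\sigma^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The two failure probabilities therefore sum to at least $3/4$. □
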